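# Exact Gradient Reduction for Derivative Gaussian Processes via a Single Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning a Gaussian process (GP) on gradients at $m$ inputs in $d$ dimensions adds $md$ variables to the model. Seung and Katzfuss showed that, for kernels depending on a scaled distance, $m^2$ directional derivatives give exactly the same prediction of a target function value. Their proof derives formulas for the kernel derivatives and then checks that three families of covariances vanish. We give a short proof of the full result that evaluates no covariance. Reflecting the input space across the affine hull of the inputs preserves the law of the model, fixes every retained variable, and negates every discarded one. The two groups are therefore independent. Exact and noisy gradients are handled together, and the same argument gives an exact reduction for an arbitrary gradient noise covariance.

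## 1 Introduction

Gradient observations make a GP surrogate more informative, but each one enlarges the covariance matrix by $d$ rows and columns. The TERA method of Seung and Katzfuss [1] avoids this cost by keeping only the derivatives along the differences between the target input and the conditioning inputs. Its main theorem [1, Proposition 1] says that this loses no information about the target.

Symmetry explains why. The kernel sees only distances, so the prior cannot distinguish a function from its mirror image. If the mirror contains all the inputs, the two functions have the same values there and the same derivatives along the mirror. Their derivatives normal to the mirror have opposite signs. Any covariance between the two groups must then equal its own negative.

This note contributes two things.

- We prove the reduction of [1] at full strength from this one symmetry. The proof uses no result of [1], no rescaling, no formula for a kernel derivative, and no separate argument for noise.
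- We show that enlarging the mirror gives an exact reduction when the gradient noise is not matched to the kernel metric, a case that [1] leaves aside.

## 2 Related Work

**Gradient reduction.** The theorem is due to Seung and Katzfuss [1]. So is the plan of splitting each gradient into tangential and normal parts and proving the normal parts independent of the rest. We keep that plan and replace the calculations that carry it out. Their later paper [2] quotes the theorem and studies a generally approximate reduction to two directions per gradient. The argument in [1, Appendix A.2] is the only earlier proof of the theorem that we know.

**Derivative covariance structure.** De Roos et al. [3] write the gradient covariance as a Kronecker product plus a low-rank term. Benning and Döring [4] analyze optimization on isotropic Gaussian random functions using the decoupling of directions orthogonal to the span of the evaluation points. Both start from explicit covariances of derivatives. In contrast, we use only an invariance of the kernel.

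**Symmetry of random fields.** Using a reflection to show that a correlation vanishes is a classical idea. It appears for longitudinal and transverse velocities in the theory of isotropic turbulence [5]. Peccati and Pycke [6] give a general version for compact groups, whose simplest case is the independence of the even and odd parts of a reflection-invariant GP. Our contribution is to apply this idea to gradient reduction, with one reflection acting on the process and the noise together. We prove the required instance directly.

## 3 Preliminaries

### 3.1 Kernel and Observation Model

Let $f\sim\mathcal{GP}(\mu,k)$ on $\mathbb R^d$ have a differentiable mean and a twice continuously differentiable kernel

$$
k(\mathbf x,\mathbf x')=\kappa\big((\mathbf x-\mathbf x')^\top\boldsymbol\Lambda(\mathbf x-\mathbf x')\big),\qquad \boldsymbol\Lambda\succ0. \tag{1}
$$

The symmetric matrix $\boldsymbol\Lambda$ is diagonal in [1], but we do not need this. Priors defined only on a subset of $\mathbb R^d$ are covered by the remark in Appendix A.1.

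The observations at a fixed input $\mathbf x_j$ are

$$
y_j=f(\mathbf x_j)+\epsilon_j^y,\qquad \mathbf g_j=\nabla f(\mathbf x_j)+\boldsymbol\epsilon_j^g,
$$

with derivatives taken in mean square. The errors $\epsilon_j^y\sim\mathcal N(0,\sigma_y^2)$ and $\boldsymbol\epsilon_j^g\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ are independent of each other and of $f$. All observations are thus jointly Gaussian. We allow singular covariances, so $p(\cdot\mid\cdot)$ denotes a conditional law, and equalities between such laws hold almost surely.

### 3.2 Reduced Gradients

Take a target index $i$ and a reference set $c=\{j_1,\dots,j_m\}$ not containing $i$. Stack the reference observations as $\mathbf y_c$ and $\mathbf g_c$. Following [1], put

$$
\mathbf D=[\mathbf x_{j_1}-\mathbf x_i,\dots,\mathbf x_{j_m}-\mathbf x_i]\in\mathbb R^{d\times m},
\qquad
\mathbf q_c=(\mathbf D^\top\mathbf g_j)_{j\in c}\in\mathbb R^{m^2}.
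$$

The matrix $\mathbf D$ may have any rank.

## 4 Methods

### 4.1 Gradient Reduction by Reflection

We begin with the theorem of [1]. Exact gradients are the case $\sigma_g^2=0$.

**Proposition 1 (Targeted gradient reduction [1]).** *Let the kernel have the form (1), and let $\boldsymbol\Sigma=\sigma_g^2\boldsymbol\Lambda$ with $\sigma_g^2\ge0$. Then, for every target and reference set,*

$$
p(y_i\mid\mathbf y_c,\mathbf g_c)=p(y_i\mid\mathbf y_c,\mathbf q_c).
$$

Appendix A.1 contains the complete proof. It rests on the identity $\mathbf R^\top\boldsymbol\Lambda\mathbf R=\boldsymbol\Lambda$ for the reflection $\mathbf R$ across the column space of $\mathbf D$. Applied to inputs, this identity says that the kernel is preserved. Applied to gradients, it says that the noise covariance is preserved. This is why matched noise needs no extra work.

**Comparison with the original proof.** The table lists the steps of [1, Appendix A.2] and what replaces them.

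| Step in [1] | Present proof |
|---|---|
| Rescale the inputs, gradients and noise | Not needed |
| Express $\nabla k$ and $\nabla\nabla^\top k$ through $\kappa'$ and $\kappa''$ | Not needed |
| Compute three covariances: normal derivatives with values, normal with tangential derivatives, and normal with tangential noise | One sign change |
| Prove that the reduction is injective on tangential components | Two complementary subspaces span $\mathbb R^d$ |
| Pass from zero covariance to independence, for exact and then for noisy gradients | The same step, used once |

### 4.2 General Gradient Noise

The proof uses the noise model only to ensure that $\mathbf R$ preserves $\boldsymbol\Sigma$. For any other $\boldsymbol\Sigma$, we can enlarge the mirror until it does.

**Proposition 2 (Reduction under general noise).** *Let the kernel have the form (1), and let $\boldsymbol\Sigma\succeq0$ be arbitrary. Suppose that $\mathbf M=\boldsymbol\Lambda^{-1}\boldsymbol\Sigma$ has $r$ distinct eigenvalues, and set $\mathbf B=[\mathbf D,\mathbf M\mathbf D,\dots,\mathbf M^{r-1}\mathbf D]$. Then*

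$$
p(y_i\mid\mathbf y_c,\mathbf g_c)=p\big(y_i\mid\mathbf y_c,(\mathbf B^\top\mathbf g_j)_{j\in c}\big).
$$

The proof is in Appendix A.2. At most $rm^2$ directional derivatives are retained, and matched noise is the case $r=1$. For diagonal $\boldsymbol\Lambda$ and $\boldsymbol\Sigma=\sigma_g^2\mathbf I_d$ with $\sigma_g^2>0$, the number $r$ counts the distinct lengthscales.

### 4.3 Discussion and Limitations

Symmetry alone gives zero correlation, and Gaussianity is what turns this into independence. The argument identifies the variables that can be dropped, but evaluating the reduced predictor still requires the covariance blocks given in [1]. Proposition 2 guarantees a saving only when $rm<d$, as may happen when lengthscales are shared within a few groups of coordinates.

## 5 Conclusions

Exact gradient reduction follows from one reflection of the derivative GP model, under which the retained variables are even and the discarded ones are odd. This removes all covariance calculations from the proof. It also shows that the role of the matched noise assumption is to give the noise the same symmetry as the kernel.

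## Appendix A Proofs for Section 4

### A.1 Proof of Proposition 1

*Proof.* Subtracting $\mu$ shifts each observation by a constant, and translating the inputs changes neither $k$ nor $\mathbf D$. We may therefore take $\mu=0$ and $\mathbf x_i=\mathbf 0$. The columns of $\mathbf D$ are then the reference inputs.

Let the columns of $\mathbf U$ span the orthogonal complement of $\operatorname{col}(\mathbf D)$ for the inner product $\mathbf u^\top\boldsymbol\Lambda\mathbf v$. The orthogonal reflection $\mathbf R$ across $\operatorname{col}(\mathbf D)$ in this inner product satisfies

$$
\mathbf R\mathbf D=\mathbf D,\qquad \mathbf R\mathbf U=-\mathbf U,\qquad \mathbf R^\top\boldsymbol\Lambda\mathbf R=\boldsymbol\Lambda. \tag{2}
$$

Replace $f$ by $f\circ\mathbf R$ and each $\boldsymbol\epsilon_j^g$ by $\mathbf R^\top\boldsymbol\epsilon_j^g$. By the last identity in (2), this preserves the kernel (1) and the noise covariance $\sigma_g^2\boldsymbol\Lambda$. It therefore preserves the joint law of the observations.

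Since $\mathbf R$ fixes the target and reference inputs, the replacement leaves $y_i$ and $\mathbf y_c$ unchanged. By the chain rule, it sends $\mathbf g_j$ to $\mathbf R^\top\mathbf g_j$ for $j\in c$. By the first two identities in (2), it thus fixes $\mathbf w=(y_i,\mathbf y_c,\mathbf q_c)$ and negates $\mathbf z=(\mathbf U^\top\mathbf g_j)_{j\in c}$. Hence

$$
\operatorname{Cov}(\mathbf w,\mathbf z)=\operatorname{Cov}(\mathbf w,-\mathbf z),
$$

so this covariance is zero, and the jointly Gaussian vectors $\mathbf w$ and $\mathbf z$ are independent.

The columns of $\mathbf D$ and $\mathbf U$ together span $\mathbb R^d$, so $\mathbf g_c$ and $(\mathbf q_c,\mathbf z)$ determine each other. Therefore

$$
p(y_i\mid\mathbf y_c,\mathbf g_c)=p(y_i\mid\mathbf y_c,\mathbf q_c,\mathbf z)=p(y_i\mid\mathbf y_c,\mathbf q_c).\qquad\blacksquare
$$

**Remark (Restricted domains).** The domain of $f$ need not be invariant under $\mathbf R$. The proof uses only that $\mathbf g_j\mapsto\mathbf R^\top\mathbf g_j$ preserves the covariance of $(y_i,\mathbf y_c,\mathbf g_c)$. Apart from noise, the blocks of this covariance are values and derivatives of $k$ at points fixed by $\mathbf R$. Their invariance is the same chain rule, applied to $k(\mathbf R\mathbf x,\mathbf R\mathbf x')=k(\mathbf x,\mathbf x')$, and involves no values of $f$ outside its domain.

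### A.2 Proof of Proposition 2

*Proof.* The matrix $\mathbf M$ is similar to the symmetric matrix $\boldsymbol\Lambda^{-1/2}\boldsymbol\Sigma\boldsymbol\Lambda^{-1/2}$, so its minimal polynomial has degree $r$. Hence $\mathbf M$ maps $\operatorname{col}(\mathbf B)$ into itself.

Define $\mathbf U$ and $\mathbf R$ as in Appendix A.1, with $\mathbf B$ in place of $\mathbf D$. Then

$$
\mathbf U^\top\boldsymbol\Sigma\mathbf B=\mathbf U^\top\boldsymbol\Lambda\mathbf M\mathbf B=\mathbf 0.
$$

For $\mathbf b\in\operatorname{col}(\mathbf B)$ and $\mathbf u\in\operatorname{col}(\mathbf U)$, the quadratic form of $\boldsymbol\Sigma$ therefore takes the same value at $\mathbf b+\mathbf u$ and at $\mathbf b-\mathbf u$. This means that $\mathbf R^\top\boldsymbol\Sigma\mathbf R=\boldsymbol\Sigma$.

Thus $\mathbf R$ preserves both the kernel and the noise covariance. It also fixes the inputs, because $\mathbf D$ is a block of $\mathbf B$. The argument of Appendix A.1 now applies with $\mathbf B$ in place of $\mathbf D$ and $(\mathbf B^\top\mathbf g_j)_{j\in c}$ in place of $\mathbf q_c$. $\blacksquare$
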